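# Differentiability Through Disorder for Optimal Control of Nonsmooth Coupled Systems: Application to Elasto-Viscoplasticity and Viscous Damage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of a pointwise ODE with a Lipschitz nonlinearity, coupled in space by a linear operator of order zero with a nondegenerate, translation invariant principal part. Examples are a viscous damage model and elasto-viscoplasticity with a constant elasticity tensor. We perturb an $H^1$ initial state by an arbitrarily small fractional Brownian or Matérn field of index $\nu\in(0,1)$. For almost every sample and every directionally differentiable nonlinearity, the control-to-state map is then Hadamard differentiable at *every* control. Hence local minimizers of differentiable objectives satisfy the classical KKT system without a constraint qualification, also for boundary controls and convex control constraints. The proof shows that viscous flows conserve the property of having all possible blow-ups at almost every point. In viscoplasticity with positive definite hardening, sufficiently rough layered perturbations give continuous Fréchet differentiability on loads that are $H^1$ in time, for every Lipschitz flow rule. For the damage model with $H^1(\Omega)^*$-valued loads, we characterize the toughness fields for which the control-to-state map is everywhere differentiable. For lognormal toughness of index $\nu<1/4$, a tracking objective has a Lipschitz gradient on uniformly bounded loads.

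**Key words.** nonsmooth optimal control, strict complementarity, viscous evolutionary variational inequalities, elasto-viscoplasticity, random fields, regularization by noise

**AMS subject classifications.** 49J50, 49K20, 60G60, 74C10, 74R05

## 1. Introduction

The subject of this paper is the problem

$$
(*)\qquad
\begin{aligned}
&\min_{\ell\in\mathcal U_{ad}}\ J(y,\ell)\\
&\ \text{s.t.}\quad
\begin{cases}
\partial_t y=f(z)\quad\text{a.e. in }(0,T)\times\Omega,\qquad y(0)=y_0,\\
z(t)=B\ell(t)-Ay(t)+g_0\quad\text{a.e. in }(0,T).
\end{cases}
\end{aligned}
$$

Here $y$ is an internal variable with values in $\mathbb R^m$, and $z$ is its driving force. The operators $A$ and $B$ come from solving a linear elliptic PDE; see Assumption 2.1. The map $f$ is Lipschitz continuous but has kinks. Betz [3] showed that viscous evolutionary variational inequalities can be written as such ODEs. Up to the viscosity, $f$ is then the identity minus a metric projection.

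If $z$ lies on the kinks on a set of positive measure, the control-to-state map need not be differentiable. The usual substitute for the KKT system is strong stationarity. Its proofs, starting with Mignot [16], need controls that generate a dense set of directions [2, 3, 15]. The density condition of [3] fails in elasto-viscoplasticity [3, Rem. 4.10], and the argument excludes control constraints [3, Rem. 2.17]. In static plasticity, strong stationarity is obtained in [13] with additional, unphysical controls. Control constraints are treated in [4, 23] under hypotheses on the unknown minimizer. Directional differentiability in viscoplasticity is known [14], but a linear derivative is usually obtained by assuming strict complementarity; see, e.g., [21] for damage.

We prove that strict complementarity holds for all controls at once if the material is slightly disordered. Suppose that $f$ is directionally differentiable, as in [3], and let

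$$y_0=\bar y+\rho W,\qquad \bar y\in H^1(\Omega;\mathbb R^m),\quad\rho\ne0,$$

where $W$ is an $\mathbb R^m$-valued fractional Brownian or Matérn field of index $\nu\in(0,1)$. For almost every sample, *no control* keeps $z$ on the kinks on a set of positive measure. The exceptional set of samples does not depend on $f$, $A$, $B$, $\rho$, or the control. In particular, the control may be chosen with full knowledge of the sample. Nothing is averaged, the flow rule is unchanged, and the states move by $O(|\rho|)$ uniformly in the control.

The difficulty is that $A$ is nonlocal and does not smooth. In viscoplasticity, the stress is as rough as the plastic strain. The nonlinear evolution could conceivably arrange the oscillations of $y$ so that they cancel in the direction normal to the yield surface. We exclude this by blowing up the solution at a point. The blow-ups solve a Lipschitz ODE in a weighted Hilbert space, and this ODE can be solved backward in time. Therefore, if every function is a blow-up of $y_0$, then every function is a blow-up of $y(t)$. This is incompatible with $z(t)$ taking values in a hypersurface.

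Differentiability at a dense set of controls is classical [16], but gives no information at a minimizer. The closest genericity result we know in optimization is the finite-dimensional theorem of Scholtes and Stöhr [18], which concerns a constraint qualification rather than the absence of biactivity. Our result is a form of pathwise regularization by noise [8, 10, 12]. In those papers a rough function of time drives the equation, whereas here the noise is spatial and enters only at $t=0$. Blow-ups of random fields, and functions with universal blow-ups, are studied in [9, 6]. Pointwise estimates for singular integrals go back to [7]. The Fourier argument in Appendix B is adapted from [8, 11].

The paper is organized as follows. Section 2 proves the conservation of disorder, the main result (Theorem 2.9), and the KKT system. Section 3 removes the directional differentiability of $f$ under stronger conditions on the disorder. Section 4 treats elasto-viscoplasticity and the damage model of [3]. For the latter we also show that roughness is necessary. The appendices contain auxiliary results on kink sets and Gaussian fields. Our estimates are not uniform as the amplitude or the viscosity tends to zero, and we make no claim about rate-independent systems.

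**Notation.** The time $T>0$ is fixed, and $|E|$ is the Lebesgue measure of $E$. Functions on $\Omega$ are extended by zero. A *cutoff* is a real function $\zeta\in C_c^\infty(\Omega)$, and $O_\zeta$ is the interior of $\{\zeta=1\}$. We write $\Delta_ev:=v(\cdot+e)-v$, and $\Gamma(D)$ for the Fourier multiplier with symbol $\Gamma$. Cubes are open and axis-parallel. The *kink set* $N_f$ consists of the points where $f$ is not differentiable, and we put $f':=0$ there. Directional derivatives are one-sided and are denoted by $f'(v;w)$. *Hadamard differentiable* means that the difference quotients converge to a bounded **linear** operator, uniformly on compact sets of directions.

## 2. Differentiability at every control for disordered initial data

The following is assumed throughout sections 2 and 3.

**Assumption 2.1.**

1. $\Omega\subset\mathbb R^n$ is bounded and open, $\mathcal Y:=L^2(\Omega;\mathbb R^m)$, and $V$ is a Banach space. Moreover, $A\in\mathcal L(\mathcal Y)$, $B\in\mathcal L(V,\mathcal Y)$, and $g_0,y_0\in\mathcal Y$.
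2. $f:\mathbb R^m\to\mathbb R^m$ is Lipschitz continuous with constant $L>0$.
3. There is an even symbol $\Gamma\in C^\infty(\mathbb R^n\setminus\{0\};\mathbb R^{m\times m})$, homogeneous of degree zero, such that
$$\zeta(Bv-Ay)+\Gamma(D)(\zeta y)\in H^1(\mathbb R^n),\qquad \zeta g_0\in H^1(\mathbb R^n)$$
for all cutoffs $\zeta$, all $v\in V$, and all $y\in\mathcal Y$.
4. The ranges of the matrices $\Gamma(k)$, $k\neq0$, together span $\mathbb R^m$.

For each control $\ell\in L^2(0,T;V)$, the contraction principle gives a unique solution $y=:S(\ell)\in H^1(0,T;\mathcal Y)$ of

$$\dot y=f(z),\qquad z=B\ell-Ay+g_0,\qquad y(0)=y_0.\tag{2.1}$$

By Gronwall's inequality, $y$ is a globally Lipschitz function of $(y_0,B\ell)\in\mathcal Y\times L^2(0,T;\mathcal Y)$. Assumption 2.1.3 and the closed graph theorem give, for each cutoff,

$$\zeta z(t)=g(t)-\Gamma(D)(\zeta y(t)),\qquad \|g(t)\|_{H^1(\mathbb R^n)}\le C\,(1+\|\ell(t)\|_V).\tag{2.2}$$

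Constants $C$ may depend on the data, the cutoff, and an upper bound for $\|\ell\|_{L^2(0,T;V)}$.

We call $\ell$ *regular* if $z\notin N_f$ a.e. in $(0,T)\times\Omega$. A Banach space $\mathcal U\hookrightarrow L^2(0,T;V)$ *acts compactly* if $\ell\mapsto B\ell$ is compact from $\mathcal U$ to $L^2(0,T;\mathcal Y)$. The first lemma is standard; cf. [3, Thm. 3.7].

**Lemma 2.2.**

1. *At a regular control $\ell$, the map $S$ is Hadamard differentiable, and $\delta y=S'(\ell)\delta\ell$ solves*
$$\dot{\delta y}=f'(z)\delta z,\qquad\delta z=B\delta\ell-A\delta y,\qquad\delta y(0)=0.\tag{2.3}$$
2. *If $\mathcal U$ acts compactly and all its elements are regular, then $S$ is Fréchet differentiable on $\mathcal U$. It is of class $C^1$ if, in addition, $\ell_j\to\ell$ in $\mathcal U$ implies $f'(z_j)\to f'(z)$ in measure.*

*Proof.* The error $e_\tau:=(S(\ell+\tau\delta\ell)-y)/\tau-\delta y$ vanishes at $t=0$ and satisfies

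$$\|\dot e_\tau\|_{\mathcal Y}\le L\|A\|\,\|e_\tau\|_{\mathcal Y}+\Big\|\frac{f(z+\tau\delta z)-f(z)}\tau-f'(z)\delta z\Big\|_{\mathcal Y}.$$

By dominated convergence and Gronwall's inequality, $e_\tau\to0$ in $H^1(0,T;\mathcal Y)$. The same argument applies with any element of $L^2(0,T;\mathcal Y)$ in place of $B\delta\ell$. By Lipschitz continuity, the convergence is uniform on compact sets of such elements. This gives both differentiability statements.

Gronwall's inequality also yields

$$\|(S'(\ell_j)-S'(\ell))\delta\ell\|_{H^1(0,T;\mathcal Y)}\le C\|(f'(z_j)-f'(z))\delta z\|_{L^2(0,T;\mathcal Y)}.$$

For $\|\delta\ell\|_{\mathcal U}\le1$, the functions $\delta z$ lie in a compact set. The multiplication operators on the right are uniformly bounded and tend to zero strongly, hence uniformly on that set. ∎

Our task is thus to show that all controls are regular. We call a subset of $\mathbb R^m$ *thin* if it is covered by countably many closed sets $\Sigma$, each of which satisfies

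$$|e\cdot(v-v')|\le c\,|v-v'|\qquad\forall\,v,v'\in\Sigma\tag{2.4}$$

for some unit vector $e$ and some $c<1$. For instance, $C^1$ submanifolds of positive codimension are thin.

**Lemma 2.3.** *If $f$ is directionally differentiable at every point, then $N_f$ is thin.*

*Proof.* See Appendix A. ∎

Next we define disorder. Fix $\nu\in(0,1)$ and set $s_0:=\nu/2$ and $s_1:=(1+\nu)/2$, so that $0<s_0<\nu<s_1<1$. For $Y:\mathbb R^n\to\mathbb R^m$ let

$$\|Y\|_s^2:=\int_{\mathbb R^n}\frac{|Y(x)|^2}{|x|^{n+2s}}\,dx,\qquad \|Y\|_X^2:=\int_{\mathbb R^n}\frac{|Y(x)|^2}{\max\{|x|^{n+2s_0},|x|^{n+2s_1}\}}\,dx.$$

The second norm defines a separable Hilbert space $X$ on which dilations are bounded. We have $\|Y\|_X\le\|Y\|_{s_i}$ for $i=0,1$. The blow-ups of a function $v$ at $x$ are

$$T_h^xv:=h^{-\nu}\big(v(x+h\,\cdot)-v(x)\big),\qquad T^x:=T_1^x.$$

With the Gagliardo seminorm $[\cdot]_{H^s}$, they satisfy

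$$\int_{\mathbb R^n}\|T^xv\|_s^2\,dx=[v]_{H^s}^2,\qquad\|T_h^xv\|_X\le h^{s_1-\nu}\|T^xv\|_{s_1}.\tag{2.5}$$

In particular, if $v\in H^1(\mathbb R^n)$, then $T_h^xv\to0$ in $X$ as $h\searrow0$ for a.a. $x$. The same convergence holds if $v\in L^2+L^\infty$ vanishes near $x$.

**Definition 2.4.** A function $v\in\mathcal Y$ is *disordered* (with index $\nu$) if the following holds for every cutoff $\zeta$: we have $\zeta v\in H^{s_0}(\mathbb R^n)$, and for a.a. $x\in O_\zeta$, every element of $X$ is a cluster point of $T_h^x(\zeta v)$ as $h\searrow0$.

By a *Gaussian field of index $\nu$* we mean a continuous centered Gaussian field $W:\mathbb R^n\to\mathbb R^m$ with independent, identically distributed components of one of the following types:

- fractional Brownian, i.e., $W_i(0)=0$ and $\mathbb E|W_i(x)-W_i(x')|^2=|x-x'|^{2\nu}$;
- Matérn, i.e., stationary with spectral density $c\,(\kappa^2+|k|^2)^{-\nu-n/2}$, where $c,\kappa>0$.

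**Proposition 2.5.** *Almost every sample of a Gaussian field $W$ of index $\nu\in(0,1)$ has the following property. For every $\bar y\in\mathcal Y\cap H^1_{loc}(\Omega)$ and every $\Xi\in C^1(\mathbb R^m;\mathbb R^m)$ with everywhere invertible Jacobian, $\bar y+\Xi\circ W$ is disordered.*

*Proof.* See Appendix B. ∎

The rest of the argument is deterministic. We first determine how $\Gamma(D)$ acts on blow-ups.

**Lemma 2.6 (tangent operator).** *There is $\mathcal A\in\mathcal L(X)$ such that, for every $v\in H^{s_0}(\mathbb R^n;\mathbb R^m)$ and a.a. $x$,*

$$T_h^x\,\Gamma(D)v=\mathcal A\,T_h^xv\qquad\forall\,h>0.\tag{2.6}$$

*For every $e\in\mathbb R^m$, the range of $\mathcal A$ contains a continuous function that takes the value $e$.*

*Proof.* (i) By [20, Chap. III, Thm. 6], $\Gamma(D)$ is the sum of a constant matrix and a principal value convolution with a kernel $K$ that is smooth off the origin and homogeneous of degree $-n$. Let $\mathcal S_0$ be the space of Schwartz functions vanishing at $0$. It is dense in $X$. For $Y\in\mathcal S_0$ set

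$$\mathcal AY:=T^0\Gamma(D)Y=\Gamma(D)Y-\int K(-x')Y(x')\,dx'.$$

The integral converges absolutely.

Let $R_j:=\{2^j\le|x|<2^{j+1}\}$, $j\in\mathbb Z$. Denote by $a_j$ and $b_j$ the root mean squares of $Y$ and $\mathcal AY$ over $R_j$. We split $Y=\sum_i\chi_{R_i}Y$ and estimate the contribution of the $i$th piece to $b_j$. For $i\le j+1$ it is at most $Ca_i$, by the $L^2$-boundedness of $\Gamma(D)$ and $|K(x')|\le C|x'|^{-n}$. For $i\ge j+2$ it is at most $C2^{j-i}a_i$, because $|K(x-x')-K(-x')|\le C|x||x'|^{-n-1}$ when $|x|\le|x'|/2$.

With $w_j:=\min\{2^{-s_0j},2^{-s_1j}\}$ it follows that

$$w_jb_j\le C\sum_{i\le j}2^{-s_0(j-i)}w_ia_i+C\sum_{i>j}2^{-(1-s_1)(i-j)}w_ia_i.$$

The $\ell^2$ norm of $(w_ja_j)$ is equivalent to $\|Y\|_X$. By Young's inequality, $\mathcal A$ extends to a bounded operator on $X$. It commutes with dilations, since $\Gamma$ is homogeneous of degree zero.

(ii) Let $v$ be a Schwartz function, and let $\chi\in C_c^\infty(\mathbb R^n)$ equal $1$ near $0$. As $R\to\infty$, the functions $v-\chi(\cdot/R)v(0)\in\mathcal S_0$ converge to $T^0v$ in $X$. Also,

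$$T^0\Gamma(D)\big(\chi(\cdot/R)v(0)\big)=\big(T^0\Gamma(D)(\chi v(0))\big)(\cdot/R)\to0$$

locally uniformly. Hence $\mathcal AT^0v=T^0\Gamma(D)v$, and by translation the same holds at every $x$. By (2.5), both sides of (2.6) with $h=1$ are continuous maps from $H^{s_0}$ to $L^2(\mathbb R^n;X)$. Density and dilation invariance now give (2.6).

(iii) Fix $x_1\ne0$. As $v$ ranges over the real Schwartz functions, the vectors

$$(\mathcal AT^0v)(x_1)=(2\pi)^{-n}\int(e^{ik\cdot x_1}-1)\,\Gamma(k)\hat v(k)\,dk$$

form a subspace of $\mathbb R^m$. Let $a$ be orthogonal to it. By linearity, $a^\top$ annihilates the integral for complex $v$ as well, so $a^\top\Gamma\equiv0$. Assumption 2.1.4 gives $a=0$. ∎

**Lemma 2.7.** *For every control, every cutoff $\zeta$, all $t\in[0,T]$, and all $e\in\mathbb R^n$,*

$$\|\Delta_e(\zeta y(t))\|_{L^2}\le C\big(\|\Delta_e(\zeta y_0)\|_{L^2}+|e|\big).$$

*Proof.* For $a,b\in\mathbb R$ and $v,w\in\mathbb R^m$,

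$$|af(v)-bf(w)|\le L|av-bw|+|a-b|\big(2L|w|+|f(0)|\big).$$

We apply this to the values of $\zeta$ and $z(t)$ at $x+e$ and $x$. Since $\Gamma(D)$ commutes with $\Delta_e$, (2.2) gives

$$\|\partial_t\Delta_e(\zeta y(t))\|_{L^2}\le C\|\Delta_e(\zeta y(t))\|_{L^2}+C|e|\,(1+\|\ell(t)\|_V).$$

Gronwall's inequality concludes the proof. ∎

The next result is the key step.

**Proposition 2.8 (conservation of disorder).** *Let $f$ be directionally differentiable and let $y_0$ be disordered. Then $y(t)$ is disordered for every control and every $t\in[0,T]$.*

*Proof.* Fix a cutoff $\zeta$ and write $\tilde y:=\zeta y$, $\tilde z:=\zeta z$, and $q:=\zeta f(z)$. We square the estimate of Lemma 2.7 and integrate it against $|e|^{-n-2s_0}$ over $|e|\le1$. This shows that $\tilde y(t)$ is bounded in $H^{s_0}(\mathbb R^n)$. By (2.2), $\tilde z\in L^2(0,T;H^{s_0})$.

Choose Borel representatives of $y_0$, $z$, and $g$, and represent $\tilde y$ by $\tilde y(t,x)=\tilde y(0,x)+\int_0^tq(\tau,x)\,d\tau$. By (2.5), (2.6), and Fubini's theorem, a.a. $x\in O_\zeta$ have the following properties:

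- every element of $X$ is a cluster point of $T_h^x\tilde y(0)$;
- $z(\cdot,x)$, $\|T^x\tilde z(\cdot)\|_X$, and $\|T^xg(\cdot)\|_{s_1}$ are square integrable on $(0,T)$;
- $T^x\tilde z(t)=T^xg(t)-\mathcal AT^x\tilde y(t)$ for a.a. $t$.

Fix such an $x$. For $v\in\mathbb R^m$ define

$$F_h(t,v):=\frac{f(z(t,x)+h^\nu v)-f(z(t,x))}{h^\nu},\qquad F_0(t,v):=f'(z(t,x);v).$$

These maps are measurable in $t$, are $L$-Lipschitz in $v$, and vanish at $v=0$. Hence their Nemytskii operators are $L$-Lipschitz on $X$. Moreover, $F_h\to F_0$ pointwise.

The blow-up $Y_h(t):=T_h^x\tilde y(t)$ solves the following ODE in $X$:

$$\dot Y_h=F_h(t,G_h-\mathcal AY_h)+E_h,\qquad G_h:=T_h^xg,\quad E_h:=T_h^x\big(q-f(\tilde z)\big).\tag{2.7}$$

The function $q-f(\tilde z)$ vanishes on $O_\zeta$ and is bounded by $C(1+|z|)$. So (2.5) shows that $G_h\to0$ and $E_h\to0$ in $L^2(0,T;X)$.

Now let $t_1\in[0,T]$ and $Y^1\in X$ be arbitrary. The equation

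$$\dot Y=F_0(t,-\mathcal AY),\qquad Y(t_1)=Y^1\tag{2.8}$$

has a globally Lipschitz right-hand side. It therefore has a solution on all of $[0,T]$, in particular backward from $t_1$. Comparing (2.7) with (2.8) by Gronwall's inequality gives

$$
\begin{aligned}
\|Y_h(t_1)-Y^1\|_X\le C\Big(&\|Y_h(0)-Y(0)\|_X+\|G_h\|_{L^1(0,T;X)}+\|E_h\|_{L^1(0,T;X)}\\
&+\|F_h(\cdot,-\mathcal AY)-F_0(\cdot,-\mathcal AY)\|_{L^1(0,T;X)}\Big).
\end{aligned}
$$

The last term tends to zero by dominated convergence. By the choice of $x$, the first term tends to zero along some sequence $h_j\searrow0$. Hence $Y^1$ is a cluster point of $T_h^x\tilde y(t_1)$. ∎

**Theorem 2.9 (differentiability at every control).** *Let Assumption 2.1 hold, let $f$ be directionally differentiable, and let $y_0$ be disordered.*

1. *For every $\ell\in L^2(0,T;V)$ and every thin set $\Sigma$, we have $z\notin\Sigma$ a.e. in $(0,T)\times\Omega$. In particular, every control is regular.*
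2. *The map $S:L^2(0,T;V)\to H^1(0,T;\mathcal Y)$ is Hadamard differentiable everywhere, with derivative (2.3).*
3. *If $\mathcal U$ acts compactly, then $S$ is Fréchet differentiable on $\mathcal U$. If, moreover, $f$ is $C^1$ outside a closed thin set, then $S$ is of class $C^1$ on $\mathcal U$.*

*Proof.* For the first assertion, it suffices to consider a closed set $\Sigma$ satisfying (2.4). Fix a cutoff $\zeta$ and a time $t$ at which (2.2) holds. Suppose that $E:=\{x\in O_\zeta:z(t,x)\in\Sigma\}$ has positive measure.

By Lemma 2.6, there is $Y\in X$ such that $Z:=\mathcal AY$ is continuous and takes the value $e$ from (2.4). By Proposition 2.8, (2.5), and (2.6), we find a density point $x\in E$ and a sequence $h_j\searrow0$ such that $T^x_{h_j}(\zeta y(t))\to-Y$ and

$$Z_j:=T^x_{h_j}(\zeta z(t))=T^x_{h_j}g(t)-\mathcal AT^x_{h_j}(\zeta y(t))\to Z\quad\text{in }X.$$

On the set $(E-x)/h_j$, (2.4) gives $|e\cdot Z_j|\le c|Z_j|$. The characteristic functions of these sets tend to $1$ in $L^1_{loc}(\mathbb R^n)$. Hence $|e\cdot Z|\le c|Z|$ a.e., and by continuity everywhere. At a point where $Z=e$, this reads $1\le c$, a contradiction.

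Countably many sets $O_\zeta$ cover $\Omega$, so Fubini's theorem gives $z\notin\Sigma$ a.e. Regularity follows from Lemma 2.3, and differentiability from Lemma 2.2.

Finally, let $f$ be $C^1$ outside a closed thin set, and let $\ell_j\to\ell$. Then $z_j\to z$ in measure, and $f'$ is continuous at almost every value $z(t,x)$. Thus $f'(z_j)\to f'(z)$ in measure, and Lemma 2.2.2 applies. ∎

**Corollary 2.10 (KKT system).** *Suppose that every control is regular, as in Theorem 2.9. Let $\mathcal U\hookrightarrow L^2(0,T;V)$ be a Banach space, let $\mathcal U_{ad}\subset\mathcal U$ be convex, and let $J:L^2(0,T;\mathcal Y)\times\mathcal U\to\mathbb R$ be Fréchet differentiable. If $\ell$ is locally optimal for $(*)$, then there are unique $\xi\in H^1(0,T;\mathcal Y)$ and $\lambda\in L^2(0,T;\mathcal Y)$ with*

$$
\begin{aligned}
&-\dot\xi+A^*\lambda=\partial_yJ(y,\ell),\qquad\xi(T)=0,\qquad\lambda=f'(z)^\top\xi,\\
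&\int_0^T\big(\lambda,B(\tilde\ell-\ell)\big)_{\mathcal Y}\,dt+\partial_\ell J(y,\ell)(\tilde\ell-\ell)\ge0\qquad\forall\,\tilde\ell\in\mathcal U_{ad}.
\end{aligned}\tag{2.9}
$$

*At any $\ell\in\mathcal U_{ad}$, system (2.9) is equivalent to B-stationarity, i.e., to the nonnegativity of the derivative of $J(S(\cdot),\cdot)$ in all feasible directions.*

*Proof.* The first line is a linear ODE with bounded coefficients and has a unique solution. For $\delta y=S'(\ell)\delta\ell$, integration by parts and (2.3) give

$$\partial_yJ(y,\ell)\delta y=\int_0^T(\lambda,\delta z+A\delta y)_{\mathcal Y}\,dt=\int_0^T(\lambda,B\delta\ell)_{\mathcal Y}\,dt.$$

By the chain rule, the left-hand side of the inequality in (2.9) is the derivative of the reduced objective in the direction $\tilde\ell-\ell$. ∎

Differentiability is also typical in the sense of category.

**Corollary 2.11.** *Let $f$ be directionally differentiable and $C^1$ outside a closed thin set $\Sigma$. Let $\mathcal U$ be reflexive and act compactly. Then $S$ is of class $C^1$ on $\mathcal U$ for a residual set of $y_0\in\mathcal Y$.*

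*Proof.* Let $M_j$ be the set of $y_0$ for which some $\ell$ with $\|\ell\|_{\mathcal U}\le j$ gives $|\{z\in\Sigma\}|\ge1/j$. Consider a convergent sequence in $M_j$. Along a subsequence, the associated controls converge weakly and the associated functions $z$ converge a.e. Since $\Sigma$ is closed, Fatou's lemma shows that the limit belongs to $M_j$. So $M_j$ is closed.

By Theorem 2.9, $M_j$ contains no disordered function, and these are dense in $\mathcal Y$ by Proposition 2.5. Hence $\bigcup_jM_j$ is meager. Outside this set, the last paragraph of the proof of Theorem 2.9 applies. ∎

*Remark 2.12.* The control enters the proof only through the regularity of $g$ in (2.2). No density property of $B$ is needed. Viscosity is what makes (2.8) solvable backward in time.

## 3. Lipschitz nonlinearities without directional derivatives

Metric projections need not be directionally differentiable, even in the plane [19]. For such dissipation functionals, the sensitivity result [3, Thm. 3.7.2] does not apply in general, and neither does Theorem 2.9. We now show that a stronger kind of disorder makes $z$ avoid every Lebesgue null set. Rademacher's theorem then replaces Lemma 2.3.

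**Definition 3.1.** A function $v$ is *diffuse* on a cube $Q$ if there is $C$ such that

$$|\{x\in Q:|v(x)-\psi(x)|\le\eta\}|\le C\big(1+\|\nabla\psi\|_{L^2(Q)}\big)\,\eta^m\tag{3.1}$$

for all $\psi\in H^1(Q;\mathbb R^m)$ and all $\eta>0$.

This property is preserved by adding an $H^1(Q)$ function and by composing with a bi-Lipschitz bijection of $\mathbb R^m$. A *layered Gaussian field* is a field $x\mapsto W(x_1)$, where $W$ is a Gaussian field on $\mathbb R$ in the sense of section 2.

**Proposition 3.2.** *Almost every sample of a Gaussian field, or of a layered Gaussian field, of index $\nu<1/(2m+2)$ is diffuse on every cube in $\mathbb R^n$.*

*Proof.* See Appendix B. ∎

**Lemma 3.3.** *Let $G\subset\Omega$ be open. Suppose that $z=\gamma-\Gamma_1y$ in $(0,T)\times G$, with an invertible matrix $\Gamma_1$ and $\gamma\in L^2(0,T;H^1(G))$. Then for a.a. $t$ and every $v\in\mathbb R^m$ there is $\psi\in H^1(G)$ with*

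$$|y_0-\psi|\le C|z(t)-v|\ \text{ a.e. in }G,\qquad\|\nabla\psi\|_{L^2}\le C\big(\|\nabla\gamma(t)\|_{L^2}+\|\nabla\gamma\|_{L^1(0,T;L^2)}\big).$$

*The constant depends only on $L$, $T$, $\Gamma_1$, and the dimensions.*

*Proof.* For a.a. $x\in G$, the function $y(\cdot,x)$ solves $\dot p(\tau)=f(\gamma(\tau,x)-\Gamma_1p(\tau))$. Let $\psi(x)$ be the value at time $0$ of the solution with $p(t)=\Gamma_1^{-1}(\gamma(t,x)-v)$. Since $y(t,x)-p(t)=\Gamma_1^{-1}(v-z(t,x))$, Gronwall's inequality, applied backward, gives the first estimate. In particular, $\psi\in L^2(G)$. Gronwall's inequality also gives

$$|\psi(x)-\psi(x')|\le C\Big(|\gamma(t,x)-\gamma(t,x')|+\int_0^t|\gamma(\tau,x)-\gamma(\tau,x')|\,d\tau\Big).$$

The second estimate follows from the characterization of $H^1$ by difference quotients. ∎

**Theorem 3.4 (arbitrary Lipschitz nonlinearities).** *Let Assumption 2.1 hold and let $y_0$ be diffuse on every cube $Q\Subset\Omega$. Suppose that*

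- *(a) $\Gamma$ is constant, or*
- *(b) $\Gamma(e_1)$ is invertible and $\partial_jy_0\in L^2_{loc}(\Omega)$ for $j=2,\dots,n$.*

*Then, for every control, every cube $Q\Subset\Omega$, a.a. $t$, and all Borel sets $E\subset\mathbb R^m$,*

$$|\{x\in Q:z(t,x)\in E\}|\le C_Q\,(1+\|\ell(t)\|_V)\,|E|,\tag{3.2}$$

*with $C_Q$ uniform on bounded subsets of $L^2(0,T;V)$. Every control is regular, $S$ is Hadamard differentiable everywhere, and $S$ is of class $C^1$ on every compactly acting space.*

*Proof.* Choose a cutoff with $Q\subset O_\zeta$ and set $\Gamma_1:=\Gamma(e_1)$. In case (a), this matrix is invertible by Assumption 2.1.4. By (2.2), $z=\gamma-\Gamma_1y$ on $Q$, where

$$\gamma:=g-(\Gamma(D)-\Gamma_1)(\zeta y).$$

In case (a), $\gamma=g$. In case (b), Lemma 2.7 bounds $\partial_j(\zeta y(t))$ in $L^2$ for $j\ge2$, uniformly in $t$. As $\Gamma$ is smooth and even,

$$|k|\,|\Gamma(k)-\Gamma_1|\le C\,|(k_2,\dots,k_n)|.$$

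So in both cases $\|\gamma(t)\|_{H^1}\le C(1+\|\ell(t)\|_V)$. Lemma 3.3 and (3.1) give (3.2) for every ball $E$. A covering argument extends it to Borel sets.

Since $|N_f|=0$, every control is regular. In view of Lemma 2.2, it remains to show that $\ell_j\to\ell$ implies $f'(z_j)\to f'(z)$ in measure. Given $\eta>0$, Lusin's theorem provides a continuous matrix function $F$ with $|\{F\ne f'\}|\le\eta$. By (3.2), $F(z_j)$ and $f'(z_j)$ differ on a subset of $(0,T)\times Q$ of measure at most $C\eta$, uniformly in $j$. The same holds for $z$. Since $F(z_j)\to F(z)$ in measure, and $\eta$ and $Q$ are arbitrary, the claim follows. ∎

## 4. Application to elasto-viscoplasticity and to a damage model

In this section, $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain.

### Elasto-viscoplasticity

Let $U$ consist of the functions in $H^1(\Omega;\mathbb R^n)$ that vanish on a fixed boundary part of positive surface measure, and let $\partial_N\Omega$ be the rest of the boundary. The controls are body forces and tractions:

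$$V:=L^2(\Omega;\mathbb R^n)\times L^2(\partial_N\Omega;\mathbb R^n),\qquad\langle\ell,v\rangle:=\int_\Omega\ell_\Omega\cdot v+\int_{\partial_N\Omega}\ell_N\cdot v.$$

With the symmetric gradient $\varepsilon$, we consider the model (cf. [1])

$$
\begin{aligned}
&\dot y=f(P^\top\sigma-\mathbb Hy),\qquad y(0)=y_0,\qquad\sigma=\mathbb C(\varepsilon(u)-Py),\\
&u(t)\in U,\qquad\int_\Omega\sigma(t):\varepsilon(v)\,dx=\langle\ell(t),v\rangle\quad\forall\,v\in U.
\end{aligned}\tag{4.1}
$$

**Assumption 4.1.** The elasticity tensor $\mathbb C$ is constant, symmetric, and positive definite. The map $P:\mathbb R^m\to\mathbb R^{n\times n}_{sym}$ is linear. The hardening matrix $\mathbb H$ is constant, symmetric, and positive semidefinite, with $\ker P\cap\ker\mathbb H=\{0\}$. The flow rule $f$ is Lipschitz continuous.

For a homogeneous material, the model of [3, Rem. 4.10] is the following special case: $P$ is the inclusion of the trace-free symmetric matrices, $\mathbb H$ is a positive multiple of the identity, and $f$ is a positive multiple of the identity minus the projection onto the elastic domain. Assumption 4.1 also allows models without hardening and nonassociated flow rules.

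**Theorem 4.2.** *Let $W$ be as specified in one of the two cases below. For almost every sample, the respective assertion holds for all data satisfying Assumption 4.1 and all $y_0=\bar y+\rho W$ with $\bar y\in H^1(\Omega;\mathbb R^m)$ and $\rho\ne0$.*

1. *Let $W$ be a Gaussian field of index $\nu\in(0,1)$. If $f$ is directionally differentiable, then the solution map $\ell\mapsto(y,u)\in H^1(0,T;\mathcal Y)\times L^2(0,T;U)$ of (4.1) is Hadamard differentiable on $L^2(0,T;V)$ and Fréchet differentiable on $H^1(0,T;V)$. If $f$ is semialgebraic, it is of class $C^1$ on $H^1(0,T;V)$.*
2. *Let $W$ be a layered Gaussian field of index $\nu<1/(2m+2)$. If $\mathbb H$ is positive definite, then for every Lipschitz $f$ the solution map is Hadamard differentiable on $L^2(0,T;V)$ and of class $C^1$ on $H^1(0,T;V)$.*

*In both cases every control is regular, so Corollary 2.10 applies.*

*Proof.* By Korn's inequality, $u$ is a bounded linear function of $(y,\ell)\in\mathcal Y\times V$. Hence $z:=P^\top\sigma-\mathbb Hy=B\ell-Ay$ with bounded operators $A$ and $B$. We verify Assumptions 2.1.3 and 2.1.4.

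For $k\ne0$, let $\Pi(k)$ be the projection onto $E(k):=\{\operatorname{sym}(a\otimes k):a\in\mathbb R^n\}$ that is orthogonal for the scalar product defined by $\mathbb C$. It is smooth, even, and homogeneous of degree zero in $k$. For a cutoff $\zeta$ set

$$e:=\mathbb C^{-1}\zeta\sigma=\varepsilon(\zeta u)-P\zeta y-\operatorname{sym}(u\otimes\nabla\zeta).$$

The last term belongs to $H^1$, and $(I-\Pi(D))\varepsilon(\zeta u)=0$. Thus

$$(I-\Pi(D))(e+P\zeta y)\in H^1(\mathbb R^n).$$

Next, $\operatorname{div}(\zeta\sigma)=\sigma\nabla\zeta-\zeta\ell_\Omega\in L^2(\mathbb R^n)$. We have $\mathbb C\hat e:\operatorname{sym}(a\otimes k)=a\cdot\widehat{\zeta\sigma}\,k$ and $|\operatorname{sym}(a\otimes k)|\ge|a||k|/\sqrt2$. Hence $|k||\Pi(k)\hat e|\le C|\widehat{\zeta\sigma}\,k|$, so $\Pi(D)e\in H^1(\mathbb R^n)$. Adding the two inclusions gives Assumption 2.1.3 with

$$\Gamma(k)=P^\top\mathbb C(I-\Pi(k))P+\mathbb H.$$

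Both summands are symmetric and positive semidefinite. Suppose that $\Gamma(k)v=0$ for all $k$. Then $\mathbb Hv=0$ and $Pv\in E(k)$ for all $k$. The quadratic form of an element of $E(k)$ vanishes on $k^\perp$. As $n\ge2$, we get $Pv=0$, and so $v=0$. By symmetry, this is Assumption 2.1.4. If $\mathbb H$ is positive definite, then so is $\Gamma(e_1)$.

The natural map $V\to U^*$ is compact, and hence so is $B$. By the Arzelà–Ascoli theorem, $H^1(0,T;V)$ acts compactly. A semialgebraic Lipschitz map is directionally differentiable. It is also $C^1$ outside a closed set that is a finite union of submanifolds of positive codimension [5]. The first assertion now follows from Proposition 2.5 and Theorem 2.9, and the second from Proposition 3.2 and Theorem 3.4(b). ∎

*Remark 4.3.* Projections onto closed convex semialgebraic sets are semialgebraic. So the $C^1$ statement in case 1 covers the von Mises, Tresca, Drucker–Prager, and Mohr–Coulomb criteria. Case 2 covers every nonempty closed convex elastic domain. Pure boundary control and pointwise bounds on the loads are obtained by the choice of $\mathcal U_{ad}$. The objective may depend on $u$, since $u$ is a bounded linear function of $(y,\ell)$.

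### Viscous damage

We turn to the two-field model [3, (4.4)], allowing the fracture toughness $r\in L^2(\Omega)$ to vary in space:

$$\epsilon\,\dot d=\max\big(\beta(\varphi-d)-r,0\big),\quad d(0)=0,\qquad-\alpha\Delta\varphi+\beta\varphi=\beta d+\ell.\tag{4.2}$$

Here $\alpha,\beta,\epsilon>0$, $\Delta$ is the weak Neumann Laplacian, and $V:=H^1(\Omega)^*$. Put $R:=(-\alpha\Delta+\beta)^{-1}$ and $y:=d+r/\beta$. Then (4.2) becomes (2.1) with $z=\beta(\varphi-y)$ and

$$f=\epsilon^{-1}\max(\cdot,0),\quad A=\beta I-\beta^2R,\quad B=\beta R,\quad g_0=-\beta Rr,\quad y_0=r/\beta.$$

Assumption 2.1 holds with $\Gamma=\beta$. The toughness thus plays the role of the initial state. For $\varphi_d\in L^2((0,T)\times\Omega)$ and $\alpha_1,\alpha_2\ge0$, we also consider the reduced objective

$$j(\ell):=\tfrac12\|\varphi-\varphi_d\|^2+\tfrac{\alpha_1}2\|d\|^2+\tfrac{\alpha_2}2\|\ell\|^2.$$

Unlabeled norms and scalar products are those of $L^2((0,T)\times\Omega)$.

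**Theorem 4.4.**

1. *The map $S$ is Gâteaux differentiable at every $\ell\in L^2(0,T;H^1(\Omega)^*)$ if and only if*
$$|\{r=\psi\}|=0\qquad\forall\,\psi\in H^1(\Omega).\tag{4.3}$$
*In this case every control is regular.*
2. *Let $r$ be the restriction of a bounded function that is diffuse on a cube $Q\supset\Omega$. Then (4.3) holds. On each bounded subset of $L^\infty(0,T;L^2(\Omega))$, the gradient of $j$ is Lipschitz continuous in the norm of $L^2((0,T)\times\Omega)$.*

*Proof.* 1. Apply Lemma 3.3 with $G=\Omega$, $\gamma=\beta\varphi$, and $v=0$. For a.a. $t$, it shows that $r$ agrees with an $H^1(\Omega)$ function a.e. on $\{z(t)=0\}$. So (4.3) makes every control regular, and Lemma 2.2 applies.

Conversely, let $r=\beta\psi$ on a set $E$ of positive measure, where $\psi\in H^1(\Omega)$. Solve $\epsilon\dot y=\beta\max(\psi-y,0)$, $y(0)=r/\beta$, and set

$$\ell:=-\alpha\Delta\psi+\beta\psi-\beta y+r.$$

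Then $S(\ell)=y$, $\varphi=\psi$, and $z=0$ on $(0,T)\times E$. If $S$ were Gâteaux differentiable at $\ell$, passing to the limit in the difference quotients for $\pm\delta\ell$ would give

$$\pm\epsilon\,\dot{\delta y}=\max(\pm\delta z,0)\quad\text{on }(0,T)\times E.$$

Then $\delta z$ and $\delta y$ vanish there, and so does $\delta\varphi=\delta y+\delta z/\beta$. But for $\delta\ell\equiv\beta$, the function $\delta\varphi=1+\beta R\delta y$ tends to $1$ in $L^2(\Omega)$ as $t\searrow0$. This is a contradiction.

2. Every $\psi\in H^1(\Omega)$ has an extension to $Q$ with $\|\nabla\psi\|_{L^2(Q)}\le C\|\nabla\psi\|_{L^2(\Omega)}$, by Poincaré's inequality. So (3.1) implies (4.3).

Let $\ell_1,\ell_2$ belong to a bounded subset of $L^\infty(0,T;L^2(\Omega))$. Then $\varphi_1$ is bounded in $L^\infty(0,T;H^1(\Omega))$. Lemma 3.3 and (3.1) give

$$|\{x\in\Omega:|z_1(t,x)|\le\eta\}|\le C\eta\qquad\text{for a.a. }t\text{ and all }\eta\ge0.$$

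The functions $\chi_i:=\chi_{\{z_i>0\}}$ can differ only where $|z_1|\le|z_1-z_2|$. Hence

$$\|\chi_1(t)-\chi_2(t)\|_{L^1(\Omega)}\le C\|z_1(t)-z_2(t)\|_{L^\infty(\Omega)}.\tag{4.4}$$

Since $n\le3$, $R$ is bounded from $L^2(\Omega)$ to $L^\infty(\Omega)$; see [22, Chap. 4]. By symmetry, $\|Rv\|_{L^2}\le C\|v\|_{L^1}$, so $A$ is bounded in the $L^1$ norm. The Lipschitz continuity of $S$ gives $\int_0^T\|\varphi_1-\varphi_2\|^2_{L^\infty}dt\le C\|\ell_1-\ell_2\|^2$. Gronwall's inequality at each point $x$ then gives the first of the estimates

$$\int_0^T\|z_1-z_2\|_{L^\infty}^2dt\le C\|\ell_1-\ell_2\|^2,\qquad\int_0^T\|\delta z_2\|_{L^\infty}^2dt\le C\|\delta\ell\|^2.\tag{4.5}$$

The second follows in the same way from (2.3) at $\ell_2$.

The difference $e:=(S'(\ell_1)-S'(\ell_2))\delta\ell$ solves $\epsilon\dot e=-\chi_1Ae+(\chi_1-\chi_2)\delta z_2$ with $e(0)=0$. By (4.4), (4.5), and Gronwall's inequality,

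$$\sup_t\|e(t)\|_{L^1(\Omega)}\le C\|\ell_1-\ell_2\|\,\|\delta\ell\|.\tag{4.6}$$

Finally,

$$j'(\ell)\delta\ell=(a(\ell),S'(\ell)\delta\ell)+(b(\ell),\delta\ell),$$

where $a(\ell):=\beta R(\varphi-\varphi_d)+\alpha_1d$ and $b(\ell):=R(\varphi-\varphi_d)+\alpha_2\ell$. Both maps are Lipschitz in $L^2((0,T)\times\Omega)$. Moreover, $\int_0^T\|a(\ell)\|_{L^\infty}dt$ is bounded on the given set, because $0\le\epsilon\dot d\le\beta|\varphi|+|r|$. Together with (4.6), this proves the claim. ∎

*Remark 4.5.* Let $r=r_0\exp(\rho W)$ with $r_0>0$, $\rho\ne0$, and a scalar Gaussian field $W$ of index $\nu$. For every $\nu\in(0,1)$, condition (4.3) holds almost surely, by Proposition 2.5 and Theorems 2.9 and 4.4.1. For $\nu<1/4$, the hypothesis of Theorem 4.4.2 holds almost surely, by Proposition 3.2 and the boundedness of $W$ on cubes. In contrast, (4.3) fails for every $r\in H^1(\Omega)$, including the constant toughness of [3]. So no smooth perturbation can replace the rough one in Theorem 2.9.

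## Appendix A. The kink set is thin

Smallness results of this type are known; see [17]. We include a proof of the version needed here.

*Proof of Lemma 2.3.* Let $v\in N_f$. Then $f'(v;\cdot)$ is not linear, since Gâteaux and Fréchet differentiability coincide for Lipschitz maps on $\mathbb R^m$. This map is continuous and positively homogeneous. Hence

$$f'(v;e+w)\ne f'(v;e)+f'(v;w)$$

for some $w\in\mathbb Q^m$ and some $e$ in a fixed countable dense set of unit vectors. Put $(d_1,d_2,d_3):=(e,w,e+w)$. There are $a_1,a_2,a_3\in\mathbb Q^m$ and rationals $\eta,\tau_0>0$ with $|a_3-a_1-a_2|>4\eta$ and

$$|f(v+\tau d_i)-f(v)-\tau a_i|\le\eta\tau\qquad\text{for }0<\tau<\tau_0,\ i=1,2,3.\tag{A.1}$$

There are countably many choices of these parameters. Fix one, and let $N$ be the closed set of all $v$ satisfying (A.1).

Let $v$ and $v'=v+\tau e'$ belong to $N$, where $|e'|=1$ and $0<\tau<\tau_0$. The increments $f(v+\tau e+\tau w)-f(v+\tau e)$ and $f(v'+\tau w)-f(v')$ differ by at most $2L\tau|e-e'|$. By (A.1),

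$$4\eta<|a_3-a_1-a_2|\le3\eta+2L|e-e'|.$$

Exchanging $v$ and $v'$ gives the same inequality with $-e'$. Thus $|e\cdot e'|\le1-\eta^2/(8L^2)$. So (2.4) holds on the intersection of $N$ with any closed ball of diameter less than $\tau_0$. ∎

## Appendix B. Sample properties of Gaussian fields

We first reduce the Matérn case to the fractional Brownian one. A fractional Brownian component has covariance

$$c_\nu\int(e^{ik\cdot x}-1)(e^{-ik\cdot x'}-1)\,|k|^{-n-2\nu}\,dk.\tag{B.1}$$

Given a Matérn field $W$, let $W'$ be an independent centered Gaussian field with stationary increments, $W'(0)=0$, and independent components of spectral density

$$\varrho(k):=c\big(|k|^{-n-2\nu}-(\kappa^2+|k|^2)^{-\nu-n/2}\big)\ge0.$$

Then $W-W(0)+W'$ is a nonzero multiple of a fractional Brownian field. Since $\int|k|^2\varrho\,dk<\infty$, we have $\mathbb E|W'(x)-W'(x')|^2\le C|x-x'|^2$. Fatou's lemma, applied to difference quotients, shows that $W'\in H^1_{loc}(\mathbb R^n)$ almost surely. Being disordered and being diffuse are both invariant under nonzero scalar multiples and under the addition of such functions; see (2.5) and (3.1). It therefore suffices to establish these two properties for fractional Brownian fields. The layered case is reduced in the same way.

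*Proof of Proposition 2.5.* (I) Let $W$ be fractional Brownian. Since $s_0<\nu<s_1$, we have $\mathbb E\|W\|_X^2<\infty$. So the law $\mu$ of $W$ is a centered Gaussian measure on $X$. We claim that it has full support. It suffices to show that its covariance is injective.

Represent an element of $X^*$ as $Y\mapsto\int\phi\cdot Y\,dx$, and suppose that its variance is zero. By (B.1),

$$\int\phi(x)(e^{ik\cdot x}-1)\,dx=0\quad\text{for a.a. }k.$$

We integrate this against $\hat\psi(k)$, where $\psi\in C_c^\infty(\mathbb R^n\setminus\{0\})$. This is permitted because $\|e^{ik\cdot(\cdot)}-1\|_X\le C(1+|k|)$. We obtain $\int\phi\psi\,dx=0$, so $\phi=0$.

(II) The operator $\mathcal DY:=2^\nu Y(\cdot/2)$ preserves $\mu$, by self-similarity. For $x,x'$ in a compact subset of $\mathbb R^n\setminus\{0\}$ and $h\searrow0$,

$$\mathbb E\big[W_i(x)\,h^{-\nu}W_i(hx')\big]=\frac{|x|^{2\nu}+|hx'|^{2\nu}-|x-hx'|^{2\nu}}{2h^\nu}=O(h^\nu+h^{1-\nu}).$$

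So, for $\phi,\psi\in C_c(\mathbb R^n\setminus\{0\};\mathbb R^m)$, the jointly Gaussian variables $\int\phi\cdot W$ and $\int\psi\cdot\mathcal D^jW$ become independent as $j\to\infty$. The functions $Y\mapsto\exp(i\int\phi\cdot Y)$ span a dense subspace of $L^2(\mu)$. Hence $\mathcal D$ is mixing. By Birkhoff's theorem and (I), the sequence $\mathcal D^jW=T^0_{2^{-j}}W$ almost surely visits every member of a countable base of $X$ infinitely often.

The field $T^xW$ has the same law as $W$. By Fubini's theorem, almost every sample has the property that, for a.a. $x$, $T^xW\in X$ and every element of $X$ is a cluster point of $T_h^xW$. For such an $x\in O_\zeta$, the norm $\|T^x((1-\zeta)W)\|_{s_1}$ is finite. By (2.5), the cutoff does not change the cluster points. Also, $\zeta W\in H^{s_0}$, because $W$ is locally Hölder continuous with every exponent below $\nu$. Thus $W$ is disordered.

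(III) Let $W$ be a disordered sample of either type, with the Hölder continuity just mentioned. Then $\zeta\,\Xi(W)\in H^{s_0}$. Choose $\tilde\Xi\in C^1$ with bounded derivative that agrees with $\Xi$ near $W(\overline\Omega)$. The function $\zeta\,\Xi(W)-\tilde\Xi(\zeta W)$ is bounded and vanishes on $O_\zeta$, so its blow-ups at $x\in O_\zeta$ tend to zero. If $T^x_{h_j}(\zeta W)\to Y$ in $X$, then Lipschitz continuity and dominated convergence give

$$T^x_{h_j}\tilde\Xi(\zeta W)\to\Xi'(W(x))\,Y\quad\text{in }X.$$

Since $\Xi'(W(x))$ is invertible, $\Xi\circ W$ is disordered. By (2.5), adding $\bar y$ does not affect this. ∎

*Proof of Proposition 3.2.* Let $W$ be fractional Brownian, layered or not. In both cases, its increments along lines parallel to $e_1$ are those of a fractional Brownian motion. Fix $I=(-N,N)$, $N\in\mathbb N$. For $k\in\mathbb R^m$, $x'\in I^{n-1}$, and an interval $G\subset I$, set

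$$\Phi_G(k,x'):=\int_Ge^{ik\cdot W(s,x')}\,ds,\qquad\Phi(k,x'):=\sup_G|\Phi_G(k,x')|.$$

Then

$$\mathbb E|\Phi_G|^2=\int_G\int_Ge^{-|k|^2|s-s'|^{2\nu}/2}\,ds\,ds'\le\min\{C|G|\,|k|^{-1/\nu},\,|G|^2\}.$$

Up to a null set, every interval is a disjoint union of dyadic subintervals of $I$, with at most two from each generation $\mathcal I_j$. Hence $\Phi\le2\sum_j(\sum_{G\in\mathcal I_j}|\Phi_G|^2)^{1/2}$, and

$$(\mathbb E\,\Phi^2)^{1/2}\le C\sum_{j\ge0}\min\{|k|^{-1/(2\nu)},2^{-j/2}\}\le C(1+|k|)^{-1/(2\nu)}\log(2+|k|).$$

Since $1/(2\nu)>m+1$, the second moment of

$$M(x'):=\int_{\mathbb R^m}(1+|k|)\,\Phi(k,x')\,dk$$

is bounded uniformly in $x'$. So, almost surely, $M\in L^2(I^{n-1})$ for every $N$.

Fix such a sample, a cube $Q=G\times Q'\subset I^n$, and $\psi\in H^1(Q;\mathbb R^m)$. For a.a. $x'\in Q'$, integration by parts gives

$$\Big|\int_Ge^{ik\cdot(W-\psi)(s,x')}\,ds\Big|\le\Phi(k,x')\Big(1+|k|\int_G|\partial_1\psi(s,x')|\,ds\Big).$$

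Consider the image of Lebesgue measure on $Q$ under $W-\psi$. Integrating the last estimate over $x'$ and $k$ shows that its Fourier transform has $L^1$ norm at most $C\|M\|_{L^2}(1+\|\nabla\psi\|_{L^2(Q)})$. By Fourier inversion, this measure has a density with the same bound. This implies (3.1). ∎
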